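# Productivity and Global Stability of the Pseudo-Gradient Projection Method

Claude

*Autonomous unpublished manuscript*

## Abstract

R. Polyak proposed the Pseudo-Gradient Projection (PGP) method as a pricing mechanism for finding Nonlinear Input-Output Equilibrium (NIOE) and proved its convergence under strong monotonicity. Without strong monotonicity, the unprojected method can spiral to infinity at every step length. We ask whether the non-negativity of outputs and prices prevents this.

For a productive economy and a short enough constant step it does: all PGP sequences end up in one ball, wherever they start. We prove this for non-negative monotone Lipschitz operators with positive costs at zero output. We also prove it, with an explicit step bound, for arbitrary bounded operators with costs bounded away from zero.

For the bounded operators and the matrices $\rho A_0$, where $A_0\ge 0$ is a fixed indecomposable matrix of order $n\ge2$ with dominant eigenvalue $1$, the critical step has the exact order $1-\rho$ as $\rho\uparrow1$.

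For the monotone operators, outputs and prices eventually stay below $n+1$ times their largest equilibrium values, up to an error that vanishes with the step. The continuous-time mechanism can attain the factor $n+1$.

Finally, for linear programs in inequality form with non-empty bounded primal and dual optimal sets, we give a necessary and sufficient condition for such stability at short steps.

## 1. Introduction

In Leontief's input-output (IO) model an economy makes $n$ products and uses part of them as inputs. Its technology is a non-negative matrix $A$, which is **productive** when its dominant eigenvalue $\lambda_A$ is less than $1$. Then $D=I-A$ has a non-negative inverse $B$.

Polyak [14] lets the unit costs depend on the output $x$ and the consumption depend on the prices $\lambda$, through operators $p,c:\mathbb R^n_+\to\mathbb R^n_+$. He shows that the resulting NIOE are the solutions $y^*=(x^*;\lambda^*)\in\Omega=\mathbb R^{2n}_+$ of the variational inequality (VI)

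$$(g(y^*),y-y^*)\le0\quad\forall y\in\Omega,\qquad g(y)=(D^T\lambda-p(x);\ c(\lambda)-Dx).\tag{1.1}$$

His first pricing mechanism is the PGP method

$$y_{k+1}=[y_k+tg(y_k)]_+ .\tag{1.2}$$

It expands profitable production and raises the prices of goods in short supply. Its convergence is proved in [14], and for a more general model in [15], under strong monotonicity. For merely monotone operators both papers pass to the extragradient method of Korpelevich [10].

The merely monotone case cannot be avoided. Let $\mathbf 1$ be the vector of ones. If $c\ge0$, then $(c(\lambda)-c(\lambda^*),\lambda-\lambda^*)$ is bounded below by a linear function along the ray $\lambda^*+s\mathbf 1$. So a consumption operator that is non-negative on the whole orthant satisfies neither of the strong monotonicity assumptions (3.2) and (3.22) of [14].

The difficulty is visible in the classical IO model, where $p$ and $c$ are positive constants. There a step without projection gives

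$$\|y_{k+1}-y^*\|^2=\|y_k-y^*\|^2+t^2\|g(y_k)\|^2 .$$

The equilibrium repels, and $\Omega$ is unbounded. This leads to the question of this paper.

*Can the pricing mechanism drive outputs and prices to infinity, or do the floors at zero also create a ceiling?*

We call the method **stable** at step $t$ if there is $R$ such that $\limsup\|y_k\|\le R$ for every $y_0\in\Omega$. We say that it **diverges** if $\|y_k\|$ grows at least geometrically for a non-empty open set of starting points. We consider two classes of data, both containing the classical model.

- **Monotone case.** The operators $p,c:\mathbb R^n_+\to\mathbb R^n_+$ are Lipschitz with constants $L_p,L_c>0$, both $p$ and $-c$ are monotone, and $p(0)>0$.
- **Bounded case.** The operators $p$ and $c$ are bounded, and $\inf_x p_j(x)>0$ for each $j$. Neither monotonicity nor continuity is assumed.

Our answer has four parts.

First, in both cases productivity makes PGP stable for all short steps (Theorem 1). The step bound does not depend on the starting point.

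Second, in the bounded case the admissible step is governed by the margin $1-\lambda_A$. When a fixed indecomposable technology with $n\ge2$ is scaled toward the limit of productivity, the critical step has exactly this order (Theorem 3).

Third, in the monotone case the ceiling for short steps is $n+1$ times the largest equilibrium level, up to a small error (Theorem 2).

Fourth, the same arguments settle the question for linear programming (LP) with non-empty bounded optimal sets. At short steps the method diverges if a variable that is unbounded on the primal feasible set occurs in a constraint whose multiplier is unbounded on the dual feasible set. Otherwise it is stable (Theorem 4).

Method (1.2) goes back to Arrow, Hurwicz and Uzawa [1], whose convergence theory uses strict concavity. Later analyses without strictness assume bounded subgradients or project onto an auxiliary bounded set [12], or add a stabilizing term [13]. Constant steps in $2\times2$ games, where the strategy sets are compact, are studied in [3].

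In continuous time each trajectory is automatically bounded, because its distance to an equilibrium cannot grow. The limit motions were described by Dafermos and Slemrod [5] and, for saddle functions, by Holding and Lestas [8]. These results do not decide the discrete question: the systems that diverge in Theorem 4 all have bounded continuous trajectories. We know of no earlier stability criterion of this kind for the unmodified method on an orthant.

The paper is organized as follows. Section 2 collects the tools. Section 3 proves stability and Section 4 the ceiling. Section 5 treats divergence and the critical step, and Section 6 treats LP. The Appendix contains the extremal example.

## 2. Preliminaries

Norms are Euclidean, and inequalities between vectors are componentwise. It is convenient to study the more general recursion

$$y_{k+1}=[y_k+t(Sy_k+q_k)]_+,\qquad y_0\in\Omega=\mathbb R^m_+,\tag{2.1}$$

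where $S\neq0$ is skew-symmetric. Put $\sigma=\|S\|$. Method (1.2) corresponds to

$$S=\begin{pmatrix}0&D^T\\-D&0\end{pmatrix},\qquad q_k=q(y_k),\qquad q(y)=(-p(x);c(\lambda)),\tag{2.2}$$

and then $\sigma=\|D\|$. The basic property of the projection gives

$$(y_{k+1}-y_k-t(Sy_k+q_k),\ y_{k+1}-a)\le0\quad\forall a\in\Omega.\tag{2.3}$$

Let $K=\{r\ge0:Sr\le0\}$ and $d(y)=\operatorname{dist}(y,K)$. We use three classical facts.

1. (Tucker [16]) There is $z\in K$ with $z-Sz>0$.
2. (Hoffman [7]) There is $h$ such that $d(y)\le h\|[Sy]_+\|$ for all $y\ge0$.
3. (See [4].) Let $G$ be closed and convex with normal cone $N_G$, and let $b:G\to\mathbb R^m$ be Lipschitz. Then the inclusion $\dot w\in b(w)-N_G(w)$ has a unique locally Lipschitz solution on $[0,\infty)$ from each point of $G$.

For $r\in K$ the numbers $(r,Sz)$ and $(z,Sr)$ are non-positive and sum to zero, so both vanish. Hence

$$Z=\{i:z_i>0\},\qquad U=\{i:(Sz)_i<0\}$$

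partition the indices, and every $r\in K$ vanishes on $U$. Thus $Z$ is the union of the supports of the vectors in $K$. We scale $z$ so that $(Sz)_i\le-1$ on $U$.

By $y_Z$ and $y_U$ we mean $y$ with the other components replaced by zeros. Note that $\|y_U\|\le d(y)$. We write $S_{ZZ}$ for the principal submatrix of $S$ on $Z$.

For a productive economy we take $z=(B\mathbf 1;0)$, so that $Sz=(0;-\mathbf 1)$. Then $Z$ consists of the outputs, $U$ consists of the prices, and $S_{ZZ}=0$.

## 3. Stability of the PGP method

Throughout this section $S_{ZZ}=0$. Since $S\ne0$, the set $U$ is non-empty, and so $\sigma\|z\|\ge1$. Put $\chi=\|z\|$. For a productive economy put instead

$$\chi=\min\{\|B\mathbf 1\|,\ 90\|D\|\|B\|^2\}.$$

In either case $\sigma\chi\ge1$. Define

$$t_S=\frac1{20\sigma^2\chi}.\tag{3.1}$$

Then $t\le t_S$ implies $t\sigma\le1/20$.

Fix $r\in K$ and set

$$\eta_k=y_k-r,\qquad u_k=(y_k)_U,\qquad \zeta_k=\eta_k-u_k,\qquad \Delta_k=y_{k+1}-y_k .$$

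We correct the squared distance by a cross term, a device also used for alternating gradient steps [2]:

$$H_k=\|\eta_k\|^2-2t(S\zeta_k,u_k),\qquad \big|H_k-\|\eta_k\|^2\big|\le t\sigma\|\eta_k\|^2 .$$

In economic terms, the next lemma bounds the discretization error in $H_k$ by the prices alone.

**Lemma 1.** *Every sequence (2.1) satisfies*

$$H_{k+1}-H_k\le2t(q_k,\eta_{k+1})+2t\sigma(\|u_k\|+\|u_{k+1}\|)\|\Delta_k\|-\|\Delta_k\|^2.\tag{3.2}$$

**Proof.** From (2.3) with $a=r$,

$$\|\eta_{k+1}\|^2-\|\eta_k\|^2\le2t(Sy_k+q_k,\eta_{k+1})-\|\Delta_k\|^2 .$$

Since $(Sr,\eta_{k+1})=(Sr,y_{k+1})\le0$, we have $(Sy_k,\eta_{k+1})\le(S\eta_k,\Delta_k)$. The vector $S\zeta_k$ is supported on $U$, so

$$(S\eta_k,\Delta_k)=(Su_k,\Delta_k)+(S\zeta_{k+1},u_{k+1})-(S\zeta_k,u_k)-(S(\Delta_k)_Z,u_{k+1}).$$

The two middle terms are absorbed in $H$, and the other two give (3.2). □

**Lemma 2.** *There is $\Gamma>0$, depending only on $S$, such that for $0<t\le t_S$, any vectors $q_k$ and any $N$,*

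$$\sum_{k=0}^{N}t\,d(y_k)^2\le\Gamma\Big(d(y_0)^2+\sum_{k<N}t\|q_k\|^2\Big).\tag{3.3}$$

**Proof.** Write $d_k=d(y_k)$, and let $r$ be the point of $K$ nearest to $y_0$. Put

$$M=\max_{k\le N}\|\eta_k\|,\qquad F=\sum_{k<N}t\|q_k\|,\qquad \ell=\lceil(t\sigma)^{-1}\rceil .$$

Then $1\le t\ell\sigma\le2$.

(1) We first show that

$$M\le2d_0+5F.\tag{3.4}$$

The projection only increases components, so $(z,\Delta_k)\ge t\|u_k\|-t\|z\|\|q_k\|$. Summing gives

$$\sum_{k<N}t\|u_k\|\le\|z\|(2M+F).\tag{3.5}$$

To prove (3.4) we may assume $F\le M/5$. We claim that

$$\sum_{k<N}t\|u_k\|^2\le\chi M(2M+F).\tag{3.6}$$

For $\chi=\|z\|$ this follows from (3.5). It remains to treat the second value of $\chi$ for a productive economy.

Let $v=\sum_{k<N}t\lambda_k$. Summing the output equations and multiplying by $B^T\ge0$ gives $\|v\|\le\|B\|(2M+F)$. Taking absolute values entrywise, put $(f;f')=\sum_{k<N}t|q_k|$, and write $r=(x^r;0)$. Then

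$$|x_k-x^r|\le\xi:=|x_0-x^r|+|D|^Tv+f .$$

Since $Dx^r\ge0$, for $0\le j\le k<N$ with $k-j<\ell$ we have $\lambda_k\le\lambda_j+t\ell|D|\xi+f'$. Take $j=0$ if $k<\ell$, and average over $j$ otherwise. This gives

$$\lambda_k\le\hat\lambda:=\lambda_0+\sigma v+t\ell|D|\xi+f'.$$

The matrix $|D|=2\operatorname{diag}D-D$ has norm at most $3\sigma$. Therefore

$$\|\hat\lambda\|\le7(M+F)+19\sigma\|v\|\le45\sigma\|B\|(M+F).$$

The left side of (3.6) is at most $(\hat\lambda,v)\le90\sigma\|B\|^2(M+F)^2$. Since $(M+F)^2\le M(2M+F)$, the claim follows.

Maximizing (3.2) over $\|\Delta_k\|$ gives

$$H_{k+1}-H_k\le2t\|q_k\|M+2t^2\sigma^2(\|u_k\|^2+\|u_{k+1}\|^2).$$

Sum up to the index at which $M$ is attained and use (3.6):

$$(1-t\sigma)M^2\le(1+t\sigma)d_0M+2FM+4t\sigma^2\chi M(2M+F)+2t^2\sigma^2M^2 .$$

By (3.1) this yields $0.545M\le1.05d_0+2.2F$, which proves (3.4).

(2) Next we show that the distance to $K$ contracts. Let $N=(J+1)\ell$ with an integer $J\ge1$. Averaging over $0\le i<J\ell$ and using (3.5), we find $i$ such that

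$$\varphi:=\|u_i\|+\|u_{i+\ell}\|+\frac1\ell\sum_{k=i}^{i+\ell-1}\|u_k\|\le\frac{3\sigma\|z\|(2M+F)}J .$$

Let $\bar y$ be the mean of $y_i,\dots,y_{i+\ell-1}$. From $S_{ZZ}=0$ we get $\|(\Delta_k)_Z\|\le t\sigma\|u_k\|+t\|q_k\|$. Hence both $\|y_{i+\ell}-y_i\|$ and $\|\bar y-y_i\|$ are at most $3\varphi+F$. Moreover,

$$t\ell S\bar y\le y_{i+\ell}-y_i-\sum_{k=i}^{i+\ell-1}tq_k .$$

Hoffman's bound gives $d_i\le(1+h\sigma)(3\varphi+2F)$. Applying (3.4) from the index $i$, we obtain

$$d_N\le2d_i+5F\le C(d_0+F)/J+CF,$$

where $C$ depends only on $S$. Fix $J\ge2C$. Then $d_N\le\frac12d_0+(C+1)F$.

(3) For arbitrary $N$, continue the sequence with $q_k=0$ for $k\ge N$, and cut it into blocks of $(J+1)\ell$ steps. Let $a_j$ be the initial distance to $K$ in block $j$, and $F_j$ the sum of $t\|q_k\|$ over that block.

By (2), $a_{j+1}\le\frac12a_j+(C+1)F_j$, so $\sum a_j^2\le C'(d_0^2+\sum F_j^2)$. By (1), $d_k\le2a_j+5F_j$ inside block $j$. Finally $t(J+1)\ell\le2(J+1)/\sigma$, and the Cauchy-Schwarz inequality for each $F_j$ gives (3.3). □

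**Lemma 3.** *Let $q_k=q(y_k)$, where for some positive $L,\mu,C_0$*

$$(q(y),y)\le-L^{-1}\|q(y)\|^2-\mu\|y\|+C_0(1+d(y))\quad\forall y\in\Omega.\tag{3.7}$$

*Let $0<t\le t_S$ and $t(3+6\sigma^2\Gamma)\le L^{-1}$. Then there are $C$ and $R$, independent of $t$ and $y_0$, such that*

$$\|y_k\|\le C(1+\|y_0\|)\ \text{ for all }k,\qquad\|y_k\|\le R\ \text{ for }kt\ge C\|y_0\|^2.\tag{3.8}$$

**Proof.** Take $r=0$ and write $\eta_{k+1}=y_k+\Delta_k$ in (3.2). Maximizing over $\|\Delta_k\|$ gives

$$H_{k+1}-H_k\le2t(q_k,y_k)+3t^2\big(\|q_k\|^2+\sigma^2d_k^2+\sigma^2d_{k+1}^2\big).$$

Insert (3.7) and the bound $2C_0d_k\le d_k^2/(L\Gamma)+L\Gamma C_0^2$. Sum over $i\le k<j$ and apply (3.3) from the index $i$. The total coefficient of $\sum t\|q_k\|^2$ is $-L^{-1}+t(3+6\sigma^2\Gamma)\le0$. With $C_1=2C_0+L\Gamma C_0^2$ and $C_2=2+2L^{-1}$ we get

$$\tfrac12\|y_j\|^2\le C_2\|y_i\|^2+\sum_{k=i}^{j-1}t(C_1-2\mu\|y_k\|).\tag{3.9}$$

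Put $R_1=C_1/\mu$. A term with $\|y_k\|>R_1$ is less than $-tC_1$. Hence there is a first index $i_0$ with $\|y_{i_0}\|\le R_1$, and $ti_0C_1\le C_2\|y_0\|^2$. Up to that index $\|y_j\|^2\le2C_2\|y_0\|^2$.

For $j>i_0$ apply (3.9) with the last $i<j$ such that $\|y_i\|\le R_1$. It gives $\frac12\|y_j\|^2\le C_2R_1^2+t_SC_1$. □

**Theorem 1.** *Let $A$ be productive and*

$$t_A=\max\Big\{\frac1{20\|D\|^2\|B\mathbf 1\|},\ \frac1{1800\|D\|^3\|B\|^2}\Big\}.$$

(1) *In the bounded case the PGP method is stable for $0<t\le t_A$.*

(2) *In the monotone case it is stable for $0<t\le\min\{t_A,\theta_A/L_p\}$, where $\theta_A>0$ depends only on $A$.*

*In both cases (3.8) holds with $C$ and $R$ independent of $t$ and $y_0$.*

**Proof.** Here $t_A=t_S$, $\|\lambda\|\le d(y)$ and $(q(y),y)=-(p(x),x)+(c(\lambda),\lambda)$.

(1) Since $q$ is bounded, (3.7) holds for every $L>0$ with a suitable $C_0$. Choose $L$ so small that the second restriction on $t$ in Lemma 3 follows from the first.

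(2) We use the non-negativity of the operators. Let $v=p(x)/(4L_p)\ge0$. Monotonicity and $(p(v),x)\ge0$ give

$$(p(x),v)\le(p(x),x)+(p(v),v)\le(p(x),x)+\|p(0)\|\|v\|+L_p\|v\|^2 .$$

It follows that

$$\|p(x)\|^2\le8L_p(p(x),x)+2\|p(0)\|^2 .$$

Now let $v=\lambda+c(\lambda)/(2L_c)$. Then

$$(c(0),v)\ge(c(v),v)\ge\frac{(c(v),c(\lambda))}{2L_c}\ge\frac{\|c(\lambda)\|^2}{4L_c},$$

and so

$$\|c(\lambda)\|^2\le8L_c\|c(0)\|\|\lambda\|+4\|c(0)\|^2 .$$

Also $(p(x),x)\ge(p(0),x)$ and $(c(\lambda),\lambda)\le(c(0),\lambda)$. Splitting $(p(x),x)$ into two halves, we obtain (3.7) with $L=16L_p$ and $\mu=\frac12\min_jp_j(0)$. Lemma 3 applies with $\theta_A=(48+96\sigma^2\Gamma)^{-1}$. □

**Remark 1.** Theorem 1 supplies the bound on $g(y_k)$ that the usual analysis of averaged iterates requires (compare [12]). In the monotone case, for every $y\in\Omega$,

$$\|y_{k+1}-y\|^2\le\|y_k-y\|^2+2t(g(y),y_k-y)+t^2\|g(y_k)\|^2 .$$

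So, for the steps of Theorem 1, every limit point $\bar y$ of the averages of the $y_k$ satisfies $(g(y),y-\bar y)\le Ct$ on $\Omega$. The constant does not depend on $t$ or $y_0$.

## 4. Cycles of the pricing mechanism

In this section $g$ is Lipschitz on $\Omega$, $-g$ is monotone, and the VI has a solution $y^*$. Let $\Phi_s$ be the solution map of the continuous-time mechanism

$$\dot y\in g(y)-N_\Omega(y).\tag{4.1}$$

By monotonicity each $\Phi_s$ is non-expansive. The constant solutions are the solutions of the VI. The following lemma is essentially known [5], [8], and we include its short proof.

**Lemma 4.** *There are a closed convex set $\mathcal C\subset\Omega$ and a skew-symmetric matrix $W$ such that $\Phi_s\mathcal C=\mathcal C$ and*

$$\Phi_sa=y^*+e^{sW}(a-y^*)\quad\forall a\in\mathcal C.$$

*The set $\mathcal C$ contains every bounded solution defined for all real times. As $s\to\infty$, $\operatorname{dist}(\Phi_sy,\mathcal C)\to0$ uniformly on bounded sets.*

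**Proof.** Let $\Omega_r=\{y\in\Omega:\|y-y^*\|\le r\}$. The compact sets $\Phi_s\Omega_r$ decrease to a set $\mathcal C_r$ with $\Phi_s\mathcal C_r=\mathcal C_r$. A non-expansive map of a compact metric space onto itself is an isometry, so $\Phi_s$ is an isometry of $\mathcal C_r$.

A non-expansive Euclidean map that preserves the distance between two points is affine on the segment joining them. Applying this to the preimages of two points of $\mathcal C_r$ shows that $\mathcal C_r$ is convex and that $\Phi_s$ is affine on it.

Put $\mathcal C=\bigcup_r\mathcal C_r$. Distances to $y^*$ are preserved on $\mathcal C$, so $\mathcal C\cap\Omega_r=\mathcal C_r$ and $\mathcal C$ is closed. The maps $\Phi_s$ extend to a continuous one-parameter group of orthogonal maps on the span of $\mathcal C-y^*$. Its generator, extended by zero, is $W$. The last two assertions follow from the definition of $\mathcal C_r$. □

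We call the motions in $\mathcal C$ **cycles**, although they may be quasi-periodic. To pass from sequences to differential inclusions we use a standard argument from the theory of integral solutions (see [4]).

**Lemma 5.** *Let $G$ be closed and convex, and let $b$ be Lipschitz on $G$. Let $w^j:[0,T]\to G$ be uniformly bounded step functions with $w^j(0)\to w_0$. Suppose that*

$$\|w^j(s_2)-a\|^2-\|w^j(s_1)-a\|^2\le2\int_{s_1}^{s_2}(b(w^j),w^j-a)\,ds+o(1)\tag{4.2}$$

*uniformly for $s_1\le s_2$ and for $a$ in bounded subsets of $G$. Then $w^j$ converges uniformly to the solution of $\dot w\in b(w)-N_G(w)$, $w(0)=w_0$.*

**Proof.** The choice $a=w^j(s_1)$ gives $\|w^j(s_2)-w^j(s_1)\|^2\le C(s_2-s_1)+o(1)$. So every subsequence has a further subsequence converging uniformly to a continuous $w$, which satisfies (4.2) without the error term.

Take $a=w(s_1)$ and let $\beta$ be the maximum of $\|w-a\|$ on $[s_1,s_2]$. Then $\beta^2\le C(s_2-s_1)\beta$, so $w$ is Lipschitz. At its points of differentiability $(\dot w-b(w),w-a)\le0$ for all $a\in G$. This is the inclusion, and its solution is unique. □

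**Lemma 6.** *For all $R,\varepsilon>0$ there are $T,\delta>0$ with the following property. Let $y_0\in\Omega$ and $y_{k+1}=[y_k+t(g(y_k)+e_k)]_+$, where $t\le\delta$, $\|e_k\|\le\delta$ and $\|y_k\|\le R$ for $k\le N$. Then for $k\le N$*

$$\operatorname{dist}(y_k,\mathcal C)\le\operatorname{dist}(y_0,\mathcal C)+\varepsilon,\qquad\text{and}\quad\operatorname{dist}(y_k,\mathcal C)\le\varepsilon\ \text{ if }kt\ge T.$$

**Proof.** For $a$ in a bounded part of $\Omega$,

$$\|y_{k+1}-a\|^2\le\|y_k-a\|^2+2t(g(y_k),y_k-a)+O(t\delta).$$

By Lemma 5 and compactness, for fixed $T$ we have $\|y_{k+i}-\Phi_{it}y_k\|\to0$ as $\delta\to0$. The convergence is uniform over the sequences and over $it\le T$, $k+i\le N$. The distance to $\mathcal C$ does not increase under $\Phi_s$, and it tends to zero uniformly on the ball of radius $R$. Both bounds follow. □

Each component of a cycle is a non-negative trigonometric polynomial. For the frequencies $1,\dots,n$ the next inequality is Fejér's. The general form and the packing idea behind its proof are due to Kolountzakis and Révész [9].

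**Lemma 7.** *Let $f(s)=\sum_\omega\hat f(\omega)e^{i\omega s}\ge0$ on $\mathbb R$, with frequencies in $\{0,\pm\omega_1,\dots,\pm\omega_n\}$, $\omega_j>0$. Then $f\le(n+1)\hat f(0)$.*

**Proof.** By translation it suffices to bound $f(0)$. For a finite set $E\subset\mathbb R$ put $Q(E)=\sum_{u,v\in E}\hat f(u-v)$. This is the mean value of $f(s)\,|\sum_{v\in E}e^{ivs}|^2$.

Color $E$ in increasing order with $n+1$ colors, so that points differing by some $\omega_j$ get different colors. Each color class $E'$ has $Q(E')=\hat f(0)|E'|$. Since $f\ge0$, the Cauchy-Schwarz inequality gives $Q(E)\le(n+1)\hat f(0)|E|$.

Now let $E$ run through growing cubes in a basis of the free abelian group generated by the $\omega_j$. Then $Q(E)/|E|\to f(0)$. □

**Theorem 2.** *Let $A$ be productive and consider the monotone case. The set of NIOE is non-empty and compact. Let $y^{\max}$ be its componentwise maximum.*

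(1) *For every $\varepsilon>0$ there is $t_\varepsilon>0$, and for every $y_0$ there is $T$ independent of $t$, such that the PGP sequence satisfies*

$$y_k\le(n+1)y^{\max}+\varepsilon\mathbf 1\qquad\text{whenever }t\le t_\varepsilon,\ kt\ge T.$$

(2) *For every $n$ there is a classical IO model, with indecomposable $A$, in which a periodic solution of (4.1) reaches $x_1=(n+1)x_1^*$. Consequently statement (1) is false with any factor smaller than $n+1$.*

**Proof.** Let $\hat x=B(2c(0)+\mathbf 1)$ and $\hat y=(\hat x;0)$. Adding the monotonicity inequalities at $0$ and at $\hat y$ gives

$$(g(y),2y-\hat y)\le-(p(0),x)-(\mathbf 1,\lambda)+(p(\hat x),\hat x).$$

So $(g(y),y-\hat y/2)<0$ for all large $y\in\Omega$. For a continuous operator this coercivity condition makes the solution set non-empty and compact [6, Section 2.2].

Let $a\in\mathcal C$. The time average $\bar a$ of its cycle lies in $\mathcal C$, and $W(\bar a-y^*)=0$. So $\bar a$ is an NIOE. A skew-symmetric matrix of order $2n$ has at most $n$ positive frequencies, and Lemma 7 gives

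$$a\le(n+1)\bar a\le(n+1)y^{\max}.$$

By Theorem 1 the sequence stays in a fixed ball once $kt\ge C\|y_0\|^2$. Lemma 6, applied from that moment, proves (1). Part (2) is proved in the Appendix. □

## 5. Divergence and the critical step length

We now consider $S_{ZZ}\neq0$. A forward step amplifies a rotation by a relative amount of order $t^2$, an effect well known without constraints (see [11]). We show that in this case the projection cannot stop the amplification.

**Lemma 8.** *Let $S_{ZZ}\ne0$. There are $\delta,\kappa,t_0>0$ and a cone $\mathcal R\subset\Omega\setminus\{0\}$ with non-empty interior, depending only on $S$, with the following property. Let $t\le t_0$ and $y_0\in\mathcal R$ in (2.1), and let $\|q_k\|\le\delta t\|y_k\|$ whenever $\|y_k\|\ge\frac12\|y_0\|$. Then*

$$\|y_k\|\ge\tfrac12e^{\kappa\lfloor kt^2\rfloor/4}\|y_0\|\quad\forall k.\tag{5.1}$$

**Proof.** We may assume that the bound on $q_k$ holds for all $k$. Otherwise replace $q_k$ by zero from the first index with $\|y_k\|<\frac12\|y_0\|$ onward. Then (5.1) for the modified sequence shows that there is no such index.

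(1) *The cycles.* Apply Lemma 4 to $g(y)=Sy$ and $y^*=0$. Along a solution, $\dot y=Sy+\nu$ with $\nu\ge0$, and

$$\tfrac d{ds}(z,y)=(-Sz,y)+(z,\nu)\ge0 .$$

On a cycle $(z,y)$ is a non-decreasing trigonometric polynomial, hence a constant. So $y_U=0$ and $\nu_Z=0$ there. We may therefore take for $W$ the matrix $S_{ZZ}$ padded with zeros, and

$$\mathcal C=\{a:\ a_U=0,\ e^{sW}a\ge0,\ (Se^{sW}a)_U\le0\ \ \forall s\in\mathbb R\}.$$

This is a convex cone. We have $Wz=0$, while $z>0$ on $Z$ and $Sz<0$ on $U$. So there is $\theta>0$ such that $z+v\in\mathcal C$ for all $v$ in the range of $W$ with $\|v\|\le\theta$.

(2) *An auxiliary motion on $\mathcal C$.* Consider

$$\dot w=\tfrac12W^TWw-\nu,\qquad\nu\in N_{\mathcal C}(w).\tag{5.2}$$

Since $\mathcal C$ is a cone, $(\nu,w)=0$ and $(\nu,a)\le0$ for $a\in\mathcal C$. Since $w$ stays in $\mathcal C$, also $(\nu,\dot w)=0$ almost everywhere. Hence

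$$\tfrac d{d\tau}\|w\|^2=\|Ww\|^2,\qquad\tfrac d{d\tau}\|Ww\|^2=4\|\dot w\|^2 .$$

If $Ww\ne0$, take $a=z+\theta W^TWw/\|W^TWw\|\in\mathcal C$. Then $(\dot w,a)\ge\frac\theta2\|W^TWw\|$. So $4\|\dot w\|^2\ge2\kappa\|Ww\|^2$ for some $\kappa>0$ depending only on $S$. Since $W\neq0$, we can decrease $\kappa$ so that $\|Wa\|^2>\kappa\|a\|^2$ for some $a\in\mathcal C$.

The ratio $\psi=\|Ww\|^2/\|w\|^2$ satisfies $\dot\psi\ge\psi(2\kappa-\psi)$. If $\|w(0)\|=1$ and $\psi(0)\ge\kappa$, it follows that

$$\|w(\tau)\|^2\ge e^{\kappa\tau},\qquad\psi(1)\ge\frac{2\kappa}{1+e^{-2\kappa}}>\kappa.\tag{5.3}$$

(3) *The sequence follows (5.2).* For $0<\delta\le1$ let

$$\mathcal R_\delta=\{y\in\Omega\setminus\{0\}:\ \operatorname{dist}(y,\mathcal C)\le\delta\|y\|,\ \ \|Wy\|^2\ge\kappa\|y\|^2\}.$$

This cone has non-empty interior. Let $y_0\in\mathcal R_\delta$, $\|y_0\|=1$, $t\le\delta$ and $N=\lfloor t^{-2}\rfloor$. We have

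$$\|y_{k+1}\|\le(\sqrt{1+t^2\sigma^2}+\delta t^2)\|y_k\|,$$

so $y_0,\dots,y_N$ lie in a fixed ball. By Lemma 6, $d^*=\max_{k\le N}\operatorname{dist}(y_k,\mathcal C)$ tends to zero uniformly as $\delta\to0$. The vectors $u_k=(y_k)_U$ satisfy $\|u_k\|\le d^*$.

For $a$ in a bounded part of $\mathcal C$ put $a_k=e^{ktW}a$ and $\eta_k=y_k-a_k$. Then

$$a_{k+1}-a_k=tWa_k+\tfrac12t^2W^2a_k+O(t^3),\qquad\eta_{k+1}-\eta_k=O(t).$$

The vector $Sa_k-Wa_k$ is non-positive and supported on $U$, so its product with $\eta_{k+1}$ is non-positive. Inequality (2.3) at the point $a_{k+1}$ now gives

$$\|\eta_{k+1}\|^2-\|\eta_k\|^2\le2t(S\eta_k,\eta_{k+1}-\eta_k)-\|\eta_{k+1}-\eta_k\|^2+t^2(Wa_k,W\eta_k)+O(\delta t^2).$$

In the first two terms on the right, the components in $Z$ contribute at most

$$t^2\|(S\eta_k)_Z\|^2=t^2\|W\eta_k\|^2+O(t^2d^*).$$

The components in $U$ contribute at most

$$2t(S\eta_k,u_{k+1}-u_k)=2t\big[(S\eta_{k+1},u_{k+1})-(S\eta_k,u_k)\big]+O(t^2d^*),$$

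and the bracket telescopes. In terms of $w_k=e^{-ktW}y_k$ we obtain, for $i\le j\le N$,

$$\|w_j-a\|^2-\|w_i-a\|^2\le\sum_{k=i}^{j-1}t^2(W^TWw_k,w_k-a)+O(\delta+d^*).$$

Replacing each $w_k$ by its projection on $\mathcal C$ changes both sides by $O(d^*)$. So Lemma 5 applies with $G=\mathcal C$, $b(w)=\frac12W^TWw$ and time $\tau=kt^2$. Along any sequence of instances with $\delta\to0$ and convergent $y_0$, the points $w_{\lfloor\tau/t^2\rfloor}$ converge uniformly on $[0,1]$ to a solution of (5.2) that satisfies (5.3).

(4) *Iteration.* We have $\|w_k\|=\|y_k\|$ and $\|Ww_k\|=\|Wy_k\|$. By (3) and compactness we can fix $\delta$ so small that every instance satisfies

$$\min_{k\le N}\|y_k\|\ge\tfrac12,\qquad\|y_N\|\ge e^{\kappa/4},\qquad\|Wy_N\|^2\ge\kappa\|y_N\|^2 .$$

Keep this $\delta$. Since $Nt\to\infty$ as $t\to0$, Lemma 6 gives $t_0\le\delta$ such that $\operatorname{dist}(y_N,\mathcal C)\le\delta$ for $t\le t_0$. Then $y_N\in\mathcal R_\delta$. All hypotheses are invariant under positive scaling, so the argument repeats every $N$ steps. This proves (5.1) with $\mathcal R=\mathcal R_\delta$. □

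Define the **critical step** $t^*$ as the supremum of those $\bar t$ for which PGP is stable at every step $t\le\bar t$.

**Theorem 3.** *Let $A_0\ge0$ be indecomposable, of order $n\ge2$, with dominant eigenvalue $1$. There are $c_1,c_2,t_0>0$, depending only on $A_0$, such that the following holds for $A=\rho A_0$, $0<\rho<1$, and for all $p,c$ of the bounded case.*

(1) *The PGP method is stable for $0<t\le c_1(1-\rho)$.*

(2) *It diverges for $c_2(1-\rho)\le t\le t_0$.*

*In particular, $c_1(1-\lambda_A)\le t^*\le c_2(1-\lambda_A)$ when $\rho$ is close enough to $1$.*

**Proof.** Let $v\ge\mathbf 1$ and $v'>0$ be right and left dominant eigenvectors of $A_0$.

(1) We have $\|D\|\le1+\|A_0\|$ and $0\le B\mathbf 1\le Bv=v/(1-\rho)$. Theorem 1 applies with $c_1=(20(1+\|A_0\|)^2\|v\|)^{-1}$.

(2) Let $S_0$ be the matrix (2.2) for $A_0$. It is not zero, because $A_0$ is indecomposable and $n\ge2$. It annihilates the positive vector $(v;v')$, so its set $Z$ contains all indices, and Lemma 8 applies to $S_0$.

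Method (1.2) is the recursion (2.1) for $S_0$ with perturbations of norm at most

$$(1-\rho)\|A_0\|\|y_k\|+\sup_y\|q(y)\|.$$

Put $c_2=2\|A_0\|/\delta$. Then the first term is at most $\frac12\delta t\|y_k\|$. So is the second, when $\|y_0\|$ is large and $\|y_k\|\ge\frac12\|y_0\|$. Hence (5.1) holds for all large $y_0\in\mathcal R$. □

## 6. The PGP method for linear programming

Let $D\ne0$ now be any rectangular matrix, and let $p,c$ be any vectors of the appropriate sizes. Method (1.2) then applies to the dual pair

$$\min\{(p,x)\mid Dx\ge c,\ x\ge0\},\qquad\max\{(c,\lambda)\mid D^T\lambda\le p,\ \lambda\ge0\}.\tag{6.1}$$

Let $J_\infty$ be the set of $j$ such that $x_j$ is unbounded on the primal feasible set. Let $I_\infty$ be the set of $i$ such that $\lambda_i$ is unbounded on the dual feasible set.

**Theorem 4.** *Suppose that both problems (6.1) have non-empty bounded optimal sets. There is $t_0>0$, depending only on $D$, such that the following holds.*

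(1) *If $D_{ij}=0$ for all $i\in I_\infty$ and $j\in J_\infty$, then PGP is stable for every $0<t\le t_0$.*

(2) *Otherwise PGP diverges for every $0<t\le t_0$.*

**Proof.** Define $S$ and $q=(-p;c)$ by (2.2). The cone $K$ is the product of the recession cones of the two feasible sets. Hence $Z$ consists of the primal indices $J_\infty$ and the dual indices $I_\infty$, and the condition in (1) means $S_{ZZ}=0$.

(1) Since the optimal sets are non-empty and bounded, each objective strictly worsens along every non-zero recession direction. So $(q,r)\le-\mu\|r\|$ on $K$ for some $\mu>0$. Therefore

$$(q,y)\le-\mu\|y\|+(\mu+\|q\|)\,d(y).$$

As $q$ is constant, (3.7) holds for every $L>0$ with a suitable $C_0$. Lemma 3 gives stability for $t\le t_S$.

(2) Apply Lemma 8 to any $y_0\in\mathcal R$ with $\|y_0\|\ge2\|q\|/(\delta t)$. □

**Remark 2.** Case (1) holds whenever one of the two feasible sets is bounded. An example of case (2) is

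$$\min\{x_1+x_2\mid x_1-x_2\ge-1,\ x_2-x_1\ge-1,\ x\ge0\}.$$

The primal and the dual problem both have the unique solution $0$, and PGP reaches it in one step from every nearby point. Nevertheless the method diverges, from distant starting points, at every short step.

## 7. Appendix

We prove Theorem 2(2). Let $E$ be the matrix with diagonal $d_1,\dots,d_n$, with entries $E_{j1}=-\alpha$ and $E_{1j}=-\beta$ for $j\ge2$, and with zeros elsewhere.

At $\alpha=\beta=0$ and $d_j=j$ the singular values are simple, and their Jacobian with respect to the diagonal is the identity. By the implicit function theorem, for small $\alpha,\beta$ we can choose the diagonal continuously so that the singular values remain $1,\dots,n$.

Fix a small $\alpha>0$ and first take $\beta=0$. Then $E^TE$ is diagonal outside its first row and column. For $j\ge2$ its diagonal entries $d_j^2$ are distinct, and $(E^TE)_{1j}=-\alpha d_j\ne0$. An eigenvector with zero first component would have exactly one non-zero component, which contradicts the first row. So there are vectors $v^l$ with

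$$E^TEv^l=l^2v^l,\qquad v^l_1=1,\qquad l=1,\dots,n.$$

Put $b_l=2(1-l/(n+1))$ and $x^*=(1,M,\dots,M)^T$. Choose $M$ so large that

$$Ex^*>0,\qquad M>\sum_lb_l|v^l_j|\quad(j\ge2).$$

These strict inequalities persist for a small $\beta>0$, which we now fix.

For small $\omega>0$ the matrix $A=I-\omega E$ is non-negative and indecomposable. It is productive, because $x^*>0$ and $c:=Dx^*=\omega Ex^*>0$. Let $p$ be a large multiple of $\mathbf 1$. The unique NIOE is $(x^*;\lambda^*)$ with $\lambda^*=B^Tp\ge p$. Consider

$$x(s)=x^*+\sum_{l=1}^nb_lv^l\cos l\omega s,\qquad\lambda(s)=\lambda^*-\sum_{l=1}^n\frac{b_l}{l}Ev^l\sin l\omega s .$$

Differentiation gives $\dot x=D^T\lambda-p$ and $\dot\lambda=c-Dx$. The first output is the Fejér kernel

$$x_1(s)=\frac1{n+1}\Big|\sum_{l=0}^ne^{il\omega s}\Big|^2\ge0 ,$$

and all other components are positive. So this is a periodic solution of (4.1), and $x_1=n+1$ at every multiple of the period.

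Start PGP at $(x(0);\lambda(0))$. By (3.8) and Lemma 5 it converges to this solution on every bounded time interval as $t\to0$. So for every $T$ and all short enough steps, the first output comes arbitrarily close to $(n+1)x_1^*$ at some time $kt\ge T$. This rules out a smaller factor in Theorem 2(1). □

## 8. Concluding remarks

The convergence proofs in [14] use the technology only through the norm of $I-A$. Without strong monotonicity, productivity itself becomes the stabilizing property. High prices cannot persist without raising the weighted total output $(B\mathbf 1,x)$, and this limits the error that the discrete steps accumulate. At $\lambda_A=1$ the argument fails, and Theorem 3 shows that stability at a fixed short step is lost before that limit is reached.

Three questions remain open.

First, we have not determined whether $t^*/(1-\rho)$ has a limit in Theorem 3, or the best step bound independent of $n$.

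Second, we do not know whether the dependence on $L_p$ in Theorem 1(2) is necessary.

Third, the factor $n+1$ is sharp for a bound whose waiting time $T$ does not depend on the step. A smaller factor may hold if one lets $k\to\infty$ before $t\to0$.
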